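# A Complexity Trichotomy for High-Precision QoS-aware Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *QoS-aware Multicommodity Flow* problem, the demand that a route retains and the profit that it earns decay with its length. The problem has a FPTAS, and we determine when it can be solved in time polynomial in $\log(1/\varepsilon)$. Fix any pair of piecewise smooth, polynomial-time computable decay functions. Their curvature places the problem in one of three classes: it is polynomial; or it is solvable with an $n^{O(\log n)}$ overhead, which is necessary under the Exponential Time Hypothesis (ETH); or it is NP-hard. The lower bounds hold on planar acyclic networks. Our construction also shows, under ETH, that the known $n^{O(\log n)}$-time exact algorithms for mean-risk, on-time-probability and minimum-product paths are optimal up to the constant in the exponent.

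## 1 Introduction

A transport operator has to route groups of passengers through a capacitated network with $n$ nodes. When capacity is short, some passengers are offered a route that is $x>1$ times longer than their shortest one. A fraction $f(x)$ of them then leave, and those who stay pay a fraction $v(x)$ of the full fare. The *QoS-aware Multicommodity Flow* (MCF) problem of Tsaggouris and Zaroliagis [20] asks for a fractional routing of maximum profit. They gave a FPTAS for arbitrary monotone $f$ and $v$.

One purpose of the model is to tell a planner how much a capacity upgrade is worth. This is the difference of two optima, and it may be a minute fraction of either. It therefore matters whether the polynomial dependence on $1/\varepsilon$ can be replaced by a dependence on $\log(1/\varepsilon)$, as in ordinary linear programming. The answer is known at two extremes. With inelastic demand and a linearly decreasing fare, the problem is a minimum-cost multicommodity flow. With a hard bound on the route length, it is NP-hard [3,6]. The smooth curves that one would fit to passenger data lie in between.

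In this paper, we answer the question for every *regular* pair $(f,v)$. Regular means piecewise three times continuously differentiable, with finitely many pieces, and computable in polynomial time (Definition 1). The answer depends on the *margin functions*

$$g_\phi(x)=\max\Big\{0,\ v(x)-\frac{\phi}{1-f(x)}\Big\},\qquad \phi>0 .$$

- If all of them are convex, and $v$ and $1/(1-f)$ are piecewise linear on the routes that earn a profit, then the problem is polynomial.
- If all of them are convex but piecewise linearity fails, then the problem is solvable in time $n^{O(\log n)}$ times a polynomial. Under ETH, $n^{o(\log n)}$ is impossible, so the problem is neither polynomial nor NP-hard.
- If one of them is not convex, then the problem is NP-hard.

Under ETH, the factor $1/\varepsilon$ in a polynomial-time scheme cannot be reduced to $(1/\varepsilon)^{o(1)}$ in either of the last two cases. All three classes contain standard models, as the following table shows ($\eta,\zeta>0$ are fixed rationals).

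| Retained demand $1-f(x)$ | Fare $v(x)$ | Complexity |
|---|---|---|
| $x^{-\eta}$ with $\eta<1$ | $1$ | $n^{\Theta(\log n)}$ under ETH |
| $x^{-1}$ | $1$ | polynomial |
| $x^{-\eta}$ with $\eta>1$ | $1$ | NP-hard |
| $1$ | $\max\{0,1-\eta(x-1)\}$ | polynomial |
| $\max\{0,1-\eta(x-1)\}$ | $1$ | NP-hard |
| $e^{-\eta(x-1)}$ | $e^{-\zeta(x-1)}$ with $\zeta\ge\eta$ | $n^{\Theta(\log n)}$ under ETH |
| $e^{-\eta(x-1)}$ | $e^{-\zeta(x-1)}$ with $\zeta<\eta$ | NP-hard |

The main step is the lower bound in the middle class, which concerns the *non-additive shortest path* problem underlying the FPTAS of [20]. Nikolova, Kelner, Brand and Mitzenmacher [17] showed that monotone quasi-concave objectives of two path attributes can be optimized exactly in time $n^{O(\log n)}$. Examples are mean plus standard deviation, the probability of meeting a deadline that can be met in expectation, and the product of two costs. To our knowledge, it has remained open whether polynomial time is possible (see [16]). We prove that under ETH it is not, even on planar acyclic graphs.

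The closest earlier results are bounds on the number of breakpoints of a parametric shortest path. Gusfield [10] proved the upper bound $n^{O(\log n)}$. Carstensen [5] proved a matching lower bound, Mulmuley and Shah [15] simplified it, and Gajjar and Radhakrishnan [8] extended it to planar graphs. These lower bounds limit algorithms that enumerate breakpoints, but they do not show that finding the best breakpoint is hard. From [8,15] we borrow a recursion with three copies joined by linking layers, and from [8] the idea of making the links planar. Our new ingredient is a choice of weights that puts $n^{\Omega(\log n)}$ paths *exactly* on a parabola, puts all other paths above it, and lets the graph test the digits of a position on the parabola. Parabolas were used by Pardalos and Vavasis [19] and by Matsui [14] to prove NP-hardness over general polytopes. Other natural problems of quasi-polynomial complexity appear in [18].

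Other related work addresses low-precision approximation, both for length-bounded flows [1,11] and for constrained or non-additive paths [2,13,21]. Hardness in a different model, where delays depend on the load, is studied in [4].

Section 2 defines the problems, and Section 3 reviews the two known tools that we use. Section 4 constructs the paths on a parabola. Section 5 proves the trichotomy. Section 6 treats non-additive paths and the single-commodity case, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Definition and LP Formulation

Fix a non-decreasing *elasticity function* $f:[1,\infty)\to[0,1]$ and a non-increasing *profit function* $v:[1,\infty)\to[0,1]$. We normalize $f(1)=0$ and $v(1)=1$. We write $r=1-f$ and $h=1/r$, with $h=\infty$ where $r=0$.

An instance of QoS-MCF$(f,v)$ is a digraph $G=(V,E)$ with $n$ nodes, $m$ edges, capacities $u(e)>0$, and $k\ge1$ commodities. Commodity $i$ has terminals $s_i,t_i$, a demand $d_i>0$, a fare $\pi_i>0$, and weights $wt_i(e)\ge0$. Its shortest-path distance $\delta_i$ is positive and finite. All data are rational, and $L$ denotes the encoding length. In the notation of [20], commodity $i$ has elasticity function $f$ and profit function $\pi_i v$.

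The *stretch* of an $s_i$-$t_i$ path $p$ is $x_p=wt_i(p)/\delta_i$. Let $P_i$ be the set of simple $s_i$-$t_i$ paths with $r(x_p)>0$. The problem is the linear program

$$
\begin{aligned}
\mathrm{OPT}=\max\ &\sum_{i}\sum_{p\in P_i}\pi_i\,v(x_p)\,X_i(p)\\
\text{s.t. }&\sum_i\sum_{p\in P_i:\,e\in p}X_i(p)\le u(e) &&\forall e\in E,\\
&\sum_{p\in P_i}h(x_p)\,X_i(p)\le d_i &&\forall i,\\
&X\ge0 .
\end{aligned}
\tag{1}
$$

An algorithm *solves* the problem if, given an instance and $\varepsilon\in(0,1)$ in binary, it lists a feasible flow of profit at least $(1-\varepsilon)\mathrm{OPT}$.

A real number is *computable* if it can be approximated within $2^{-N}$ in time polynomial in $N$. A function is *computable* if its value at a rational point can be approximated within $2^{-N}$ in time polynomial in $N$ and the encoding length of the point.

**Definition 1.** The pair $(f,v)$ is *regular* if $f$ and $v$ are computable and there are finitely many computable *breakpoints* that divide $(1,\infty)$ into open intervals, the *pieces*, on each of which $f$ and $v$ are $C^3$.

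Jumps and kinks at the breakpoints are allowed. Each margin function $g_\phi=\max\{0,v-\phi h\}$, $\phi>0$, is non-increasing, and it is continuous on every piece.

**Definition 2.** A regular pair is *convex* if $g_\phi$ is convex on $[1,\infty)$ for every $\phi>0$. It is *flat* if, for every piece $I$, both $v$ and $h$ are affine on $I^+=\{x\in I: r(x)v(x)>0\}$.

Convexity is easy to check when there is a single piece and $rv>0$ everywhere. It then says that $v''-\phi h''\ge0$ whenever $0<\phi<v/h$. This is equivalent to

$$v''\ge0\qquad\text{and}\qquad v''/v\ \ge\ h''/h .$$

This criterion classifies the smooth rows of the table. The two remaining rows follow directly from Definition 2.

### 2.2 Non-Additive Shortest Paths

In the non-additive shortest path (NASP) problem, every edge carries a vector $\mathbf c(e)$ of $d$ attributes. We seek an $s$-$t$ path minimizing $\mathcal U(\mathbf c(p))$, where $\mathbf c(p)=\sum_{e\in p}\mathbf c(e)$ and $\mathcal U$ is a fixed utility function.

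NASP enters through the dual of (1). For *tolls* $l:E\to\mathbb R_{\ge0}$, let

$$\Phi_i(l)=\max\Big\{0,\ \max_{p\in P_i} r(x_p)\big(\pi_i v(x_p)-l(p)\big)\Big\}.$$

We call the expression inside the inner maximum the *value* of $p$. The number $\Phi_i(l)$ is the least feasible dual variable for the $i$-th demand constraint. Hence

$$\mathrm{OPT}=\min_{l\ge0}D(l),\qquad D(l)=\sum_e u(e)l(e)+\sum_i d_i\,\Phi_i(l). \tag{2}$$

Values are related to the margin functions as follows. For $\phi>0$ and $y\ge0$,

$$r(x)\big(v(x)-y\big)>\phi\iff g_\phi(x)>y. \tag{3}$$

Moreover, if $g_\phi(x)>0$, then

$$r(x)>\phi\qquad\text{and}\qquad r(x)\big(v(x)-y\big)-\phi=r(x)\big(g_\phi(x)-y\big). \tag{4}$$

ETH states that, for some $c_0>0$, 3-SAT on $N$ variables has no $O(2^{c_0N})$-time algorithm. By the sparsification lemma, we may also let $N$ count variables plus clauses [12].

## 3 Review of the Ellipsoid and Parametric Methods

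We use the ellipsoid method only in the following form.

**Fact 1** ([9, Theorem 4.3.13]). *Let $K$ be a full-dimensional rational box. Let $F:K\to[-\Lambda,\Lambda]$ be convex and $\Lambda$-Lipschitz in the $\ell_1$ norm, given by an oracle that evaluates it at rational points to any requested accuracy. A deterministic algorithm finds $\min_KF$ within $\theta$. Its running time, including the writing of all oracle queries, is polynomial in the encoding length of $K$, $\Lambda$ and $\theta$.*

The theorem in [9] concerns functions on the whole space. To apply it, extend $F$ by $z\mapsto\min_{y\in K}\{F(y)+\Lambda\|z-y\|_1\}$. This function is convex, and the minimum is attained at the point of $K$ nearest to $z$.

The second tool is due to Gusfield. We recall its short proof.

**Lemma 1** ([10]). *Given non-negative rational edge functions $wt$ and $l$, one can list a set of $s$-$t$ paths, in time $n^{O(\log n)}$ times a polynomial in the input length, with the following property. For every $s$-$t$ path $p$, the pair $(wt(p),l(p))$ is coordinatewise at least a convex combination of the pairs of the listed paths.*

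*Proof.* For each ordered pair of nodes and each $j\le\lceil\log_2n\rceil$, consider the convex hull of the pairs $(wt,l)$ of all walks with at most $2^j$ edges, plus the non-negative quadrant. Store its vertices, each with a walk. A polygon of level $j+1$ is the convex hull of $n$ Minkowski sums of two polygons of level $j$. The number of vertices therefore grows by a factor of at most $2n$ per level. At the end, remove the cycles from the stored walks. □

## 4 Paths on a Parabola

A *labelled graph* is an acyclic digraph with two integers $\alpha(e),\beta(e)$, of arbitrary sign, on every edge. Labels add along paths. The *excess* of a path is

$$\mathrm{ex}(p)=\beta(p)-\alpha(p)^2 .$$

We build a graph in which every excess is non-negative and the paths of excess zero encode the solutions of a formula. A solution will be a string of $J$ digits from $[q]=\{0,\dots,q-1\}$, where $J\ge1$ and $q\ge2$. Put

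$$R=Jq,\qquad M=3R,\qquad \mu=2M+1,\qquad Q=4M+1 .$$

A *strip* is a labelled graph drawn without intersecting edges inside a rectangle. For each integer *row* $y$ with $|y|\le R$, it has an entry on the left side and an exit on the right side, both placed in the order of $y$. Entries have no incoming edges, and exits have no outgoing edges. A *crossing* is a path from an entry to an exit. The number of edges of a strip $T$ is denoted by $|T|$.

Let $S$ be a set of multiples of $\mu$. A crossing $p$ is *exact* for $S$ if it starts and ends in the same row $y$, has $\alpha(p)\in S+y$, and has $\mathrm{ex}(p)=0$. A strip *represents $S$ with reach $\rho$* if the following two conditions hold.

- Every crossing that is not exact has excess at least $M^2$.
- For every $c\in S$ and every $|y|\le\rho$, there is an exact crossing in row $y$ with $\alpha=c+y$.

The *base strip* has a single edge in each row $y$, labelled $(y,y^2)$. It represents $\{0\}$ with reach $R$. The next lemma appends a digit. It multiplies the number of represented points by $q$, but essentially only triples the size.

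**Lemma 2.** *If $T$ represents $S$ with reach $\rho\ge q$, then one can construct a strip with $3|T|+O(qR)$ edges that represents $QS+\mu[q]$ with reach $\rho-q$.*

*Proof.* We concatenate five parts from left to right: a copy $T_1$ of $T$, an up-link, a copy $T_2$, a down-link, and a copy $T_3$. The copies $T_1$ and $T_3$ are drawn upside down, so that their row $-y$ lies in row $y$ of the new strip. Let

$$(\omega_1,\omega_2,\omega_3)=(M,\mu,M),$$

and note that these numbers sum to $Q$. In $T_i$, replace each label $(\alpha,\beta)$ by $(\omega_i\alpha,\ Q\omega_i\beta)$.

*The links.* All link edges have $\alpha=0$. The up-link has $q-1$ steps. In step $j$, each row has a horizontal edge with $\beta=0$, and a diagonal edge to the row above, if there is one, with $\beta=\mu M(2j-1)$. Before the first step and after the last step, row $y$ has one more horizontal edge, with $\beta=-2\mu My^2$. The down-link is the same, with diagonals leading to the row below. Both links are planar.

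A path through a link from row $y$ to row $y'$ uses $a=|y'-y|\in[q]$ diagonals. A sum of $a$ distinct positive odd numbers equals $a^2$ for the first $a$ of them, and is at least $a^2+2$ otherwise. Since $a^2-2y^2-2y'^2=-(y+y')^2$, the path has

$$\beta=-\mu M(y+y')^2+\Gamma ,$$

where $\Gamma=0$ if it uses the diagonals of the first $a$ steps, and $\Gamma\ge2\mu M\ge M^2$ otherwise.

*The excess.* Let $p$ be a crossing. Let $p_i$ be its part in $T_i$, viewed with the original labels, and put $\alpha_i=\alpha(p_i)$. Suppose that $p$ traverses the up-link from row $y_1$ to row $y_2$ and the down-link from row $y_2'$ to row $y_3$, with surpluses $\Gamma_1$ and $\Gamma_2$. We have $\alpha(p)=\sum_i\omega_i\alpha_i$. Lagrange's identity

$$Q\sum_i\omega_i\alpha_i^2-\Big(\sum_i\omega_i\alpha_i\Big)^2=\sum_{i<j}\omega_i\omega_j(\alpha_i-\alpha_j)^2$$

gives

$$
\begin{aligned}
\mathrm{ex}(p)={}&Q\sum_i\omega_i\,\mathrm{ex}(p_i)+M^2(\alpha_1-\alpha_3)^2+\Gamma_1+\Gamma_2\\
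&+\mu M\big[(\alpha_1-\alpha_2)^2-(y_1+y_2)^2\big]+\mu M\big[(\alpha_2-\alpha_3)^2-(y_2'+y_3)^2\big].
\end{aligned}
\tag{5}
$$

The terms in the first line are non-negative, and each bracket is at least $-4R^2$. We distinguish three cases.

*Case 1: some $p_i$ is not exact.* The first term of (5) is at least $4M^4$. The two bracket terms together are at least $-8\mu MR^2\ge-\frac83M^4$. Thus $\mathrm{ex}(p)\ge M^2$.

In the remaining cases all $p_i$ are exact. Then $y_2'=y_2$, the path $p$ starts in row $y_1$ and ends in row $y_3$, and there are $c_1,c_2,c_3\in S$ with

$$\alpha_1=c_1-y_1,\qquad\alpha_2=c_2+y_2,\qquad\alpha_3=c_3-y_3 .$$

*Case 2: the $c_i$ are not all equal.* Then $c_2\ne c_j$ for some $j\in\{1,3\}$. Hence $|\alpha_2-\alpha_j|\ge\mu-2R>4R$, and the corresponding bracket exceeds $12R^2$. Thus $\mathrm{ex}(p)\ge8\mu MR^2\ge M^2$.

*Case 3: $c_1=c_2=c_3=c$.* Both brackets vanish, and

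$$\mathrm{ex}(p)=M^2(y_1-y_3)^2+\Gamma_1+\Gamma_2 .$$

This is either at least $M^2$ or zero. If it is zero, then $y_1=y_3=y$ and $y_2=y+a$ for some $a\in[q]$, and

$$\alpha(p)=2M(c-y)+\mu(c+y+a)=Qc+\mu a+y .$$

So $p$ is exact for $QS+\mu[q]$.

Conversely, let $c\in S$, $a\in[q]$ and $|y|\le\rho-q$. The strip $T$ has exact crossings for $c$ in rows $-y$ and $y+a$. Joining them by link paths with $\Gamma_1=\Gamma_2=0$ gives an exact crossing with $\alpha=Qc+\mu a+y$. □

We can also restrict the new digit to an arbitrary set. This is more expensive, but we will do it only once in each strip.

**Lemma 3.** *If $T$ represents $S$ with reach at least $0$, and $\emptyset\ne A\subseteq[q]$, then one can construct a strip with $O(qR|T|)$ edges that represents $QS+\mu A$ with reach $R$.*

*Proof.* For each row $y$ and each $a\in A$, take a private copy of $T$ and put $b=\mu a+y$. Replace each label $(\alpha,\beta)$ of the copy by $(Q\alpha,\ Q^2\beta+2Qb\alpha)$. Join the new entry of row $y$ to the entry $0$ of the copy by an edge labelled $(b,b^2)$. Join the exit $0$ of the copy to the new exit of row $y$ by an edge labelled $(0,0)$. Stacking the copies in the order of $y$ keeps the drawing planar.

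A crossing that follows the path $p$ of $T$ in this copy has $\alpha=Q\alpha(p)+\mu a+y$ and excess $Q^2\mathrm{ex}(p)$. Both required conditions follow. □

A *clause* $C$ is a list of sets $A_{C,1},\dots,A_{C,J}\subseteq[q]$, not all empty. A string $a\in[q]^J$ *satisfies* $C$ if $a_j\in A_{C,j}$ for some $j$. We can now prove the main result of this section.

**Theorem 1.** *Given $K\ge1$ clauses, one can construct a planar labelled graph, with terminals $s,t$ on its outer face, such that:*

1. *every $s$-$t$ path has non-negative excess;*
2. *some $s$-$t$ path has excess zero if and only if some string satisfies all the clauses.*

*The graph has $O(KJ^33^Jq^4)$ edges, and its labels have $O(J\log(Jq)+\log K)$ bits. The construction time is polynomial in these bounds.*

*Proof.* Let $\mathrm{code}(a)=\mu\sum_{j=1}^Ja_jQ^{J-j}$. This map is injective, since $q\le Q$.

For a position $j$ and a non-empty set $A$, start from the base strip and append $J$ digits. Use Lemma 3 with the set $A$ in step $j$, and Lemma 2 in all other steps. Since $R=Jq$, the reach suffices at every step. The result represents $\{\mathrm{code}(a):a_j\in A\}$ with non-negative reach, and has $O(3^J(qR)^2)$ edges. Each step multiplies the largest label by at most $M^{O(1)}$, so the labels are bounded by $M^{O(J)}$. Keep only the part lying on paths from entry $0$ to exit $0$.

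For a clause $C$, connect the graphs of the non-empty sets $A_{C,j}$ in parallel, using edges labelled $(0,0)$. All paths through this graph have non-negative excess. The $\alpha$-values of its paths of excess zero are exactly the codes of the strings satisfying $C$.

Finally, connect the $K$ clause graphs in series and multiply every $\beta$-label by $K$. Series and parallel composition preserve planarity with both terminals on the outer face. If a path $p$ consists of the paths $p_C$, viewed with their labels before the multiplication, then

$$\mathrm{ex}(p)=K\sum_C\mathrm{ex}(p_C)+\sum_{C<C'}\big(\alpha(p_C)-\alpha(p_{C'})\big)^2 .$$

This is non-negative. It vanishes exactly when all the $p_C$ have excess zero and encode the same string. □

For a labelled graph, let $B$ denote its number of edges plus the sum of the absolute values of its labels. We always assume that every node lies on an $s$-$t$ path.

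**Corollary 1.** *The following problems reduce to deciding whether a graph as in Theorem 1 has a path of excess zero:*

- *3-SAT on $N$ variables, with $n=2^{\Theta(\sqrt N)}$ and $\log B=O(N)$;*
- *Dominating Set on $q$ nodes with solution size $J\le q$, with $n\le3^Jq^{O(1)}$ and $\log B=O(J\log q)$.*

*Proof.* For 3-SAT, take $J=\lceil\sqrt N\rceil$ and $q=2^J$. Split the variables into $J$ groups of size at most $J$, and let digit $j$ be an assignment to group $j$. The set $A_{C,j}$ contains the assignments that make a literal of $C$ true. Every path passes through $3^{J-1}$ base strips, which gives the lower bound on $n$.

For Dominating Set, take one clause per node, and let all its sets be the closed neighbourhood of that node. □

A sufficiently small part of any smooth curved level set looks like a parabola. The next lemma uses this to turn labels into positive attributes. In its proof, and again in Section 5, we use the following device. Number the nodes in topological order by equally spaced numbers from $0$ at $s$ to $1$ at $t$, and let $\Delta(e)$ be the increase along $e$. Then $\Delta(e)\ge1/B$, and $\Delta(p)=1$ for every $s$-$t$ path.

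**Lemma 4.** *Let $\mathcal U$ be $C^3$ and computable in a neighbourhood $\mathcal N$ of a point $z_0$ with positive computable coordinates. Suppose that $\nabla\mathcal U(z_0)\ne0$, and that a computable vector $\tau$ satisfies*

$$\nabla\mathcal U(z_0)\cdot\tau=0,\qquad\tau^T\nabla^2\mathcal U(z_0)\,\tau<0 .$$

*Given a labelled graph whose $s$-$t$ paths have non-negative excess, one can compute in polynomial time positive rational vectors $\mathbf c(e)$ of $O(\log B)$ bits, and a rational $\gamma=\Omega(B^{-6})$, with the following property. Every $s$-$t$ path has $\mathbf c(p)\in\mathcal N$, and*

$$\mathcal U(\mathbf c(p))\le\mathcal U(z_0)-\gamma\ \text{ if }\mathrm{ex}(p)=0,\qquad\mathcal U(\mathbf c(p))\ge\mathcal U(z_0)+\gamma\ \text{ otherwise.}$$

*Proof.* Put $\kappa=-\frac12\tau^T\nabla^2\mathcal U(z_0)\tau>0$ and $\nu=\nabla\mathcal U(z_0)/\|\nabla\mathcal U(z_0)\|_2^2$. Since $\mathcal U$ is $C^3$, difference quotients show that $\kappa$ and $\nu$ are computable. Let $\sigma=c/B^3$ for a small rational constant $c>0$. Let $\mathbf c(e)$ be a rounding, within $\sigma^3$ in each coordinate, of

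$$\Delta(e)\,z_0+\sigma\,\alpha(e)\,\tau+\kappa\sigma^2\big(\beta(e)-\tfrac12\Delta(e)\big)\,\nu .$$

The coordinates of the first term are $\Omega(1/B)$, and the other terms are $O(\sigma B)$. For small $c$, therefore, $\mathbf c(e)$ is positive and $\mathbf c(p)\in\mathcal N$. By Taylor's theorem,

$$\mathcal U(\mathbf c(p))-\mathcal U(z_0)=\kappa\sigma^2\big(\beta(p)-\tfrac12\big)-\kappa\sigma^2\alpha(p)^2+O(\sigma^3B^3)=\kappa\sigma^2\big(\mathrm{ex}(p)-\tfrac12\big)+O(c\sigma^2).$$

For small $c$, the error is at most $\kappa\sigma^2/4$. Since the excess is an integer, any rational $\gamma\in[\kappa\sigma^2/8,\ \kappa\sigma^2/4]$ works. □

## 5 The Trichotomy for QoS-aware Multicommodity Flows

Throughout this section $(f,v)$ is a fixed regular pair, and constants may depend on it. We begin with the algorithms, whose oracle evaluates $\Phi_i$.

**Lemma 5.** *Let $(f,v)$ be convex. Given rational tolls $l$, a commodity $i$ and $\theta>0$, one can find a path whose value is at least $\Phi_i(l)-\theta$, or correctly report that $\Phi_i(l)\le\theta$. The time is $n^{O(\log n)}$ times a polynomial in the input length. It is polynomial if the pair is also flat.*

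*Proof.* By scaling, assume that $\pi_i=1$, and write $\Phi=\Phi_i(l)\in[0,1]$.

Let $0<\phi<\Phi$. By (3), some path $p$ has $g_\phi(x_p)>l(p)$. The function $g_\phi(x)-y$ is convex, and it is non-increasing in both arguments. Hence some path $p'$ in the list of Lemma 1 also has $g_\phi(x_{p'})>l(p')$, and by (3) its value exceeds $\phi$. So the list contains a path of value $\Phi$ whenever $\Phi>0$, and it suffices to evaluate all the listed paths.

Now assume that the pair is flat. For each piece $I$ with $I^+\ne\emptyset$, the function $v-\phi h$ has a constant slope $-\lambda_I(\phi)\le0$ on $I^+$. We can compute this slope to any accuracy from two fixed rational points of $I^+$. Put $\theta'=\theta/4$. For a given $\phi>0$, form the following *candidates*:

- a path of least toll among the paths of stretch $1$;
- for each such piece $I$, a shortest path for the lengths $l+\tilde\lambda_I\,wt_i/\delta_i$, where $\tilde\lambda_I\ge0$ is within $\theta'\delta_i/(2\,wt_i(E))$ of $\lambda_I(\phi)$.

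We claim that if $\Phi>\phi+\theta'$, then some candidate has value greater than $\phi$. Let $p$ have value $\Phi$. By (3) and (4), $g_\phi(x_p)-l(p)>\theta'$. If $x_p=1$, the first candidate works. Otherwise $g_\phi$ is positive on $[1,x_p]$, so immediately to the left of $x_p$ it has slope $-\lambda_I(\phi)$ for some $I$. For the candidate $p'$ of this piece, convexity gives

$$g_\phi(x_{p'})-l(p')\ \ge\ g_\phi(x_p)-\lambda_I(\phi)(x_{p'}-x_p)-l(p')\ \ge\ g_\phi(x_p)-l(p)-\theta'/2\ >\ 0 .$$

The claim now follows from (3).

Perform a binary search for $\phi$ in $[0,1]$, evaluating the candidates within $\theta'$. If some computed value is at least $\phi-\theta'$, keep that path and move the lower end to $\phi$. The path has value at least $\phi-2\theta'$. Otherwise the claim gives $\Phi\le\phi+\theta'$, and we move the upper end to $\phi$. Stop when the interval has length at most $\theta'$. The last path kept is within $4\theta'$ of $\Phi$. If no path was kept, then $\Phi\le2\theta'$. □

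**Lemma 6.** *If $(f,v)$ is convex, then QoS-MCF$(f,v)$ can be solved in time $n^{O(\log n)}\,\mathrm{poly}(L,\log\frac1\varepsilon)$. If the pair is also flat, it can be solved in time $\mathrm{poly}(L,\log\frac1\varepsilon)$.*

*Proof.* Let $\pi^*=\max_i\pi_i$ and $d^*=\sum_id_i$. Lowering a toll that exceeds $\pi^*$ to $\pi^*$ changes no $\Phi_i$. The minimum in (2) is therefore attained in the box $[0,\pi^*]^E$. The function $D$ is convex, with Lipschitz constant $\max_eu(e)+d^*$.

Apply Fact 1 with accuracy $\theta$. Answer each query by calling Lemma 5 for every commodity with sufficiently high accuracy, and using the values of the returned paths, or zero if that is larger. Only polynomially many paths are returned in total.

Let $\mathrm{OPT}'$ be the optimum of (1) restricted to these paths, and let $D'$ be the corresponding dual function. Every answer was also a valid answer for $D'$. The output is thus within $\theta$ of both $\min D$ and $\min D'$, and so $\mathrm{OPT}'\ge\mathrm{OPT}-2\theta$.

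For each returned path, round $r$ and $v$ down by at most $\theta$ to non-negative rationals $\tilde r$ and $\tilde v$. Discard the paths with $\tilde r=0$, and solve the resulting explicit LP. Its solution is feasible for (1), and its true profit is at least its rounded profit.

Scaling the flow on each path by $\tilde r/r$ turns an optimal solution of the restricted LP into a feasible solution of the rounded LP. This loses at most $2\theta\pi^*$ per unit of demand. Our flow therefore has profit at least $\mathrm{OPT}-2\theta(1+\pi^*d^*)$. A single shortest path shows that $\mathrm{OPT}\ge\pi_1\min\{d_1,\min_eu(e)\}$. Hence a value of $\theta$ with $\mathrm{poly}(L)+O(\log\frac1\varepsilon)$ bits suffices. □

We turn to the lower bounds. The first step shows that tolls can be simulated by passengers who compete for single edges.

**Lemma 7.** *Let $H$ be an acyclic digraph with terminals $s,t$, positive rational weights $wt$, and positive rational tolls $l$. Suppose that $wt(p)>1$ for every $s$-$t$ path. One can construct an instance of QoS-MCF$(f,v)$, with unit capacities, unit demands and a common weight function, such that*

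$$\mathrm{OPT}=1+\sum_{e\in H}l(e)+\Phi,\qquad\text{where}\quad\Phi=\max\Big\{0,\ \max_p\,r(wt(p))\big(v(wt(p))-l(p)\big)\Big\}.$$

*Its network is obtained from $H$ by adding an edge from $s$ to $t$ and subdividing every edge.*

*Proof.* Give the new edge weight $1$ and toll $1$. Subdivide each edge into two edges of half the weight. The main commodity goes from $s$ to $t$ and has fare $1$. Its shortest distance is $1$, so the stretch of a path equals its weight.

For every edge $e$, including the new one, add a commodity with fare $l(e)$ from the tail of $e$ to its midpoint. This commodity has a single path, of stretch $1$.

A flow $X$ of the main commodity has total amount at most $1$, because $h\ge1$. It therefore respects the capacities on its own. Given $X$, it is optimal for each of the other commodities to fill what remains of its edge. The total profit is then

$$1+\sum_{e\in H}l(e)+\sum_pX(p)\big(v(wt(p))-l(p)\big).$$

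Under the constraint $\sum_ph(wt(p))X(p)\le1$, the maximum of the last sum is $\Phi$. The new edge has value zero and does not affect this maximum. □

The second step shows that a non-convex margin function has a sharp peak after it is tilted.

**Lemma 8.** *Let $(f,v)$ be non-convex. There are rationals $\phi,\gamma>0$ and a computable $\lambda$ with the following property, for every sufficiently small rational constant $c>0$. Given an integer $B\ge1$, put $\sigma=c/B^2$. In time polynomial in $\log B$ one can find a rational $x_1$ such that*

$$g_\phi(x_1+\sigma y)+\lambda\sigma y\ \le\ g_\phi(x_1)-\gamma\sigma^2\qquad\text{for all integers }y\text{ with }0<|y|\le B .$$

*Moreover, $x_1=O(1)$, and both $x_1-1$ and $g_\phi(x_1)$ are bounded below by positive constants that do not depend on $c$ or $B$.*

*Proof.* A failure of convexity is a strict inequality among three values, each continuous in $\phi$. So some $g=g_\phi$ with rational $\phi>0$ is not convex.

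Suppose first that some point $x_1$ inside a piece has $g(x_1)>0$ and $g''(x_1)<0$. We may take $x_1$ rational. With $\lambda=-g'(x_1)$, the claim follows from Taylor's theorem.

Otherwise $g$ is convex on every piece, since it is continuous and non-increasing there and convex where it is positive. A drop immediately after $x=1$ does not affect convexity. Hence there is a breakpoint $b>1$ at which $g$ either jumps down or has a concave kink. In both cases the left limit $g(b^-)$ is positive, the left slope $g'(b^-)$ is finite, and

$$\lim_{z\downarrow0}\frac{g(b+z)-g(b^-)}{z}<g'(b^-),$$

where the limit may be $-\infty$.

Choose a rational $\lambda$ such that $-\lambda$ lies strictly between these two numbers, and put $\psi(x)=g(x)+\lambda x$. There are rationals $0<\gamma\le\Lambda$ and a neighbourhood of $b$ in which $\psi$ has slope in $[\gamma,\Lambda]$ to the left of $b$, and $\psi(b+z)\le\psi(b^-)-\gamma z$ for $z>0$. Choose a rational $x_1$ with

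$$0<b-x_1\le\frac{\gamma\sigma}{4\Lambda}.$$

For $y\le-1$ we have $\psi(x_1+\sigma y)\le\psi(x_1)-\gamma\sigma$. For $y\ge1$ we have

$$\psi(x_1+\sigma y)\le\psi(b^-)-\tfrac34\gamma\sigma\le\psi(x_1)-\tfrac12\gamma\sigma .$$

Both bounds suffice, since $\sigma\le\frac12$. Finally, $g(x_1)\ge g(b^-)>0$. □

The trichotomy follows by combining these lemmas.

**Theorem 2.** *Let $(f,v)$ be a regular pair.*

**(a)** *If it is convex and flat, then QoS-MCF$(f,v)$ can be solved in time $\mathrm{poly}(L,\log\frac1\varepsilon)$.*

**(b)** *If it is convex and not flat, then the problem can be solved in time $n^{O(\log n)}\,\mathrm{poly}(L,\log\frac1\varepsilon)$. Under ETH, there is a $c>0$ such that it cannot be solved in time $n^{c\log n}\,\varepsilon^{-c}\,\mathrm{poly}(L)$, even on planar acyclic networks. An algorithm with running time $\mathrm{poly}(L,\log\frac1\varepsilon)$ would also imply $\mathrm{FPT}=\mathrm W[2]$.*

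**(c)** *If it is not convex, then the problem is NP-hard, even on series-parallel acyclic networks. Under ETH, there is a $c>0$ such that it cannot be solved there in time $2^{cn}\,\varepsilon^{-c}\,\mathrm{poly}(L)$.*

*The lower bounds hold with unit capacities, unit demands and a weight function common to all commodities.*

*Proof.* The algorithms are those of Lemma 6.

In both reductions we construct weights and tolls as in Lemma 7, with all tolls $O(1)$. We also find a rational constant $\phi>0$ and a gap $\gamma'\ge B^{-O(1)}$ such that the following holds.

> $(*)$ For a yes-instance, some path has $g_\phi(wt(p))-l(p)\ge\gamma'$. For a no-instance, every path has $g_\phi(wt(p))\le l(p)$.

By (4) and (3), we then have $\Phi\ge\phi+\phi\gamma'$ for a yes-instance and $\Phi\le\phi$ for a no-instance. The instance of Lemma 7 has $\mathrm{OPT}=O(B)$. Solving it with a suitable $\varepsilon=B^{-O(1)}$, and evaluating the profit of the returned flow, therefore distinguishes the two cases.

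*Part (b).* Since the pair is not flat, some rational $x_0\in I^+$, for some piece $I$, has $(v''(x_0),h''(x_0))\ne(0,0)$. Choose a rational $\phi$ with

$$0<\phi<r(x_0)v(x_0)\qquad\text{and}\qquad v''(x_0)\ne\phi h''(x_0).$$

Then $g_\phi(x_0)>0$, the function $g_\phi$ is $C^3$ and computable near $x_0$, and convexity forces $g_\phi''(x_0)>0$.

Apply Lemma 4 to a graph from Corollary 1, with

$$\mathcal U(x,y)=y-g_\phi(x),\qquad z_0=(x_0,g_\phi(x_0)),\qquad\tau=(1,g_\phi'(x_0)),$$

and with a small bounded neighbourhood contained in $\{x>1\}$. The hypotheses hold, since $\nabla\mathcal U(z_0)\cdot\tau=0$ and $\tau^T\nabla^2\mathcal U(z_0)\tau=-g_\phi''(x_0)$. Use the first attribute as the weight and the second as the toll. As $\mathcal U(z_0)=0$, we obtain $(*)$. The network of Lemma 7 is planar, because $s$ and $t$ lie on the outer face.

For 3-SAT on $N$ variables, we have $\log^2n=O(N)$, $\log\frac1\varepsilon=O(N)$ and $L=2^{O(\sqrt N)}$. The running time in (b) would decide satisfiability in time $2^{O(cN)+O(\sqrt N)}$, contradicting ETH for small $c$. Similarly, a running time of $\mathrm{poly}(L,\log\frac1\varepsilon)$ would solve Dominating Set in time $2^{O(J)}q^{O(1)}$. This problem is W[2]-complete [7].

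*Part (c).* Take a Subset Sum instance with numbers $a_1,\dots,a_N$ and target $a^*$. Connect in series $N$ pairs of parallel edges, the $j$-th pair having $\alpha$-labels $0$ and $a_j$, followed by one edge with $\alpha$-label $-a^*$. Set all $\beta$-labels to zero. The instance is solvable exactly when some path has $\alpha(p)=0$.

Take $\phi,\gamma,\lambda,\sigma,x_1$ from Lemma 8. Put

$$wt(e)=x_1\Delta(e)+\sigma\alpha(e),$$

and let $l(e)$ be a rounding, within $\gamma\sigma^2/(4B)$, of

$$\big(g_\phi(x_1)-\tfrac12\gamma\sigma^2\big)\Delta(e)-\lambda\sigma\alpha(e).$$

If the constant in Lemma 8 is small enough, all these numbers are positive and every path has weight greater than $1$. Up to an error of $\gamma\sigma^2/4$,

$$g_\phi(wt(p))-l(p)=g_\phi\big(x_1+\sigma\alpha(p)\big)+\lambda\sigma\alpha(p)-g_\phi(x_1)+\tfrac12\gamma\sigma^2 .$$

By Lemma 8, $(*)$ holds with $\gamma'=\gamma\sigma^2/4$. The network of Lemma 7 is series-parallel, and NP-hardness follows.

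The textbook reduction turns a 3-CNF formula with $N$ variables plus clauses into $O(N)$ numbers of $O(N)$ bits. Then $n=O(N)$ and $\log\frac1\varepsilon=O(N)$, which gives the bound under ETH. □

## 6 Extensions

Lemma 4 does not use the special form of the flow oracle. It therefore gives a lower bound for NASP itself.

**Theorem 3.** *Let $\mathcal U$ be a utility function of $d\ge2$ attributes that is $C^3$ and computable near a point $z_0$ with positive coordinates. Suppose that $\nabla\mathcal U(z_0)\ne0$, and that $\tau^T\nabla^2\mathcal U(z_0)\tau<0$ for some $\tau$ orthogonal to $\nabla\mathcal U(z_0)$.*

*Under ETH, there is a $c>0$ such that no algorithm finds an optimal path in time $O(n^{c\log n})$. This holds even on planar acyclic graphs with positive attributes of $O(\log^2n)$ bits. A polynomial-time algorithm for arbitrary positive rational attributes would imply $\mathrm{FPT}=\mathrm W[2]$.*

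*Proof.* By continuity, we may take $z_0$ rational, and take $\tau$ to be the projection of a rational vector onto the orthogonal complement of $\nabla\mathcal U(z_0)$. Both are then computable. Apply Lemma 4 to the graphs of Corollary 1. An optimal path has excess zero exactly when the original instance is a yes-instance. The running times are compared as in Theorem 2(b). □

With $z_0=(1,1)$, the theorem applies to the following three objectives.

| Objective | $\mathcal U(z_1,z_2)$ | $\tau$ | $\tau^T\nabla^2\mathcal U\,\tau$ |
|---|---|---|---|
| mean plus standard deviation | $z_1+\sqrt{z_2}$ | $(1,-2)$ | $-1$ |
| probability of arriving by time $2$, with independent normal delays | $(z_1-2)/\sqrt{z_2}$ | $(1,-2)$ | $-1$ |
| product of two costs | $z_1z_2$ | $(1,-1)$ | $-2$ |

In the second row, we may take all path means close to $1$, so the deadline can be met in expectation. In each case an optimal path occurs in the list of Lemma 1, as in [17]. Under ETH, all three problems therefore have complexity $n^{\Theta(\log n)}$.

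The reductions of Section 5 use many commodities. One commodity suffices if we allow general capacities and Turing reductions.

**Theorem 4.** *Restrict QoS-MCF$(f,v)$ to one commodity and to planar acyclic networks. In case (b) of Theorem 2, under ETH, there is a $c>0$ such that the problem cannot be solved in time $n^{c\log n}\,\mathrm{poly}(L,\log\frac1\varepsilon)$. In case (c), it is NP-hard under Turing reductions.*

*Proof.* Take the graph $H$ used in the proof of Theorem 2, together with the extra edge of Lemma 7. Keep only the main commodity, and let $\mathrm{OPT}(u)$ be its optimum under capacities $u$. This function is concave and $1$-Lipschitz.

For every $u$ we have $\mathrm{OPT}(u)-l\cdot u\le\Phi$. Now suppose that $\Phi>0$, let $p$ be a path of value $\Phi$, and let $0<\theta<1$. Give the edges of $p$ capacity $\max\{\theta,r(wt(p))\}$, and all other edges capacity $\theta$. This shows that

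$$\Phi-\theta\,l(E)\ \le\ \max_{u\in[\theta,1]^E}\big(\mathrm{OPT}(u)-l\cdot u\big)\ \le\ \Phi .$$

If $\Phi=0$, the same bounds hold, by setting all capacities to $\theta$. By Fact 1, polynomially many high-precision evaluations of $\mathrm{OPT}(u)$ on the same network determine $\Phi$ accurately enough to decide $(*)$. □

Two further consequences are immediate. First, let each commodity choose its pair from a fixed finite list of regular pairs. Lemma 5 treats each commodity separately, so the problem lies in the class of the hardest pair on the list.

Second, suppose that $f$ and $v$ take rational values at rational points and can be evaluated exactly in polynomial time. A basic solution of (1) has at most $m+k$ non-zero variables, so OPT has polynomial encoding length. The algorithms of Theorem 2, followed by continued-fraction rounding, then compute it exactly.

## 7 Conclusions

We classified the high-precision complexity of the QoS-aware MCF problem for all regular elasticity and profit functions. Under ETH, the polynomial dependence on $1/\varepsilon$ in the FPTAS of [20] can be avoided in polynomial time exactly for the convex flat pairs. The other convex pairs give linear programs of complexity $n^{\Theta(\log n)}$, and all remaining pairs are NP-hard. Our hard instances require superpolynomially small $\varepsilon$, as the existence of a FPTAS dictates. We have not determined the best constant in the exponent, nor classified functions with infinitely many pieces.

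## References

1. K. Altmanová, P. Kolman, and J. Voborník, "On Polynomial-Time Combinatorial Algorithms for Maximum $L$-Bounded Flow", arXiv:1902.07568, 2019.
2. V. Ashvinkumar, "A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs", arXiv:2610.18337, 2026.
3. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, "Length-Bounded Cuts and Flows", *ACM Transactions on Algorithms*, 7:1 (2010).
4. W. Ben-Ameur, G. Beraud-Sudreau, H. Kerivin, and S. Martin, "On the Delay-Constrained Maximum Concurrent Flow Problem", arXiv:2609.05068, 2026.
5. P. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, PhD thesis, University of Michigan, 1983.
6. K. Chaudhuri, C. Papadimitriou, and S. Rao, "Optimum Routing with Quality of Service Constraints", manuscript, 2004 (as reported in [20]).
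7. R. Downey and M. Fellows, *Parameterized Complexity*, Springer, 1999.
8. K. Gajjar and J. Radhakrishnan, "Parametric Shortest Paths in Planar Graphs", in *Proc. FOCS 2019*.
9. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
10. D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, PhD thesis, University of California, Berkeley, 1980.
11. B. Haeupler, D. E. Hershkowitz, and T. Saranurak, "Maximum Length-Constrained Flows and Disjoint Paths: Distributed, Deterministic and Fast", in *Proc. STOC 2023*; arXiv:2111.01422.
12. R. Impagliazzo, R. Paturi, and F. Zane, "Which Problems Have Strongly Exponential Complexity?", *Journal of Computer and System Sciences*, 63 (2001).
13. W. Kern and G. Woeginger, "Quadratic Programming and Combinatorial Minimum Weight Product Problems", *Mathematical Programming*, 110 (2007).
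14. T. Matsui, "NP-Hardness of Linear Multiplicative Programming and Related Problems", *Journal of Global Optimization*, 9 (1996).
15. K. Mulmuley and P. Shah, "A Lower Bound for the Shortest Path Problem", *Journal of Computer and System Sciences*, 63 (2001).
16. E. Nikolova, *Strategic Algorithms*, PhD thesis, MIT, 2009.
17. E. Nikolova, J. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic Shortest Paths via Quasi-convex Maximization", in *Proc. ESA 2006*.
18. C. Papadimitriou and M. Yannakakis, "On Limited Nondeterminism and the Complexity of the V-C Dimension", *Journal of Computer and System Sciences*, 53 (1996).
19. P. Pardalos and S. Vavasis, "Quadratic Programming with One Negative Eigenvalue is NP-Hard", *Journal of Global Optimization*, 1 (1991).
20. G. Tsaggouris and C. Zaroliagis, "QoS-aware Multicommodity Flows and Transportation Planning", in *Proc. ATMOS 2006*.
21. G. Tsaggouris and C. Zaroliagis, "Multiobjective Optimization: Improved FPTAS for Shortest Paths and Non-linear Objectives with Applications", *Theory of Computing Systems*, 45 (2009).
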